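# Sampling in total variation despite disorder chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma and Schramm showed that the hardcore model on $G(n,1/2)$ at fugacity $\lambda=1$ exhibits transport disorder chaos, and that Glauber dynamics nevertheless samples it in Wasserstein distance. They left total variation open. We show that, with high probability, Glauber dynamics samples in total variation in the following times.

1. From the empty set, at any constant fugacity, it takes $\Theta(n/\log n)$ steps.
2. From the worst initial state, at any constant fugacity, it takes $n^{1+\gamma+o(1)}$ steps, where $\gamma=0$ for $\lambda\le1$ and $\gamma=\log_2\frac{(1+\lambda)^2}{4\lambda}$ for $\lambda>1$.
3. From the empty set, for $1\le\lambda\le n^{1-\Omega(1)}$, it takes $(n\lambda^{\log_2\lambda})^{1+o(1)}$ steps.

In Wasserstein distance, $n/\log_2 n$ steps suffice for all $1\le\lambda=n^{o(1)}$. The two notions of sampling are therefore superpolynomially separated for Glauber dynamics.

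## 1 Introduction

The *hardcore model* at fugacity $\lambda>0$ on an $n$-vertex graph $G$ is the distribution $\mu_G(S)\propto\lambda^{|S|}$ on the independent sets of $G$. The standard way to sample it is *Glauber dynamics*. From a set $S$, this chain picks a uniform vertex $v$. With probability $1/(1+\lambda)$ it moves to $S\setminus\{v\}$. Otherwise it moves to $S\cup\{v\}$ if that set is independent, and stays at $S$ if not.

On random instances, evidence that sampling is hard usually comes from ruling out a class of algorithms. El Alaoui, Montanari and Sellke [EMS22] ruled out stable algorithms using *transport disorder chaos*, the property that a little noise on the instance moves the target distribution far in Wasserstein distance.

Ma and Schramm [MS25] showed that chaos does not rule out Glauber dynamics. On $G(n,1/2)$ at $\lambda=1$ the hardcore model is chaotic. Yet the chain, started at $\emptyset$ and stopped at size $\log n-30\log\log n$, is close to $\mu_G$ in Wasserstein distance. (Logarithms are in base 2.) They suggested that their argument extends to polylogarithmic $\lambda$. Their output has the wrong size, so its total variation distance from $\mu_G$ tends to 1. They asked whether Glauber dynamics samples in total variation at constant fugacity, and whether Wasserstein sampling can be strictly easier.

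Other work does not reach this regime. The criterion of Chen, Chen, Chen, Yin and Zhang [CCC+25] (see also [GJM+26]) gives rapid mixing on $G(n,1/2)$ for $\lambda=O(n^{-1/2})$. The advances of Schiller [Sch26] and of Galanis and Zhang [GZ26] concern random graphs of constant average degree. For dense random graphs, Rasmussen [Ras97] and Dixit and Fürer [DF14] approximate clique counts by sequential estimators. Jerrum [Jer92] and Chen, Mossel and Zadik [CMZ23] bound from below the time that the closely related Metropolis process needs to reach size $(1+\varepsilon)\log n$.

We answer both questions of Ma and Schramm for Glauber dynamics on $G(n,1/2)$, with matching upper and lower bounds in total variation.

### 1.1 Results

Throughout, $G\sim G(n,1/2)$, the fugacity $\lambda=\lambda(n)$ is bounded below by a positive constant, and $\eta\in(0,1)$ is an arbitrary constant. "With high probability" (w.h.p.) refers to the choice of the graph. We write $P$ for the transition matrix of Glauber dynamics.

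**Definition 1.1.** Let $t_\emptyset(\varepsilon)$ be the least $t$ with $d_{TV}(P^t(\emptyset,\cdot),\mu_G)\le\varepsilon$. Let $t_{\rm mix}$ be the least $t$ with $\max_S d_{TV}(P^t(S,\cdot),\mu_G)\le1/4$. For distributions on sets, the normalized Wasserstein distance of [MS25] is given by
$$\overline W_2(\pi,\pi')^2=2-2\sup\frac{\mathbb E|X\cap X'|}{\sqrt{\mathbb E|X|\;\mathbb E|X'|}},$$
where the supremum is over couplings of $X\sim\pi$ and $X'\sim\pi'$.

We first record that the chaos argument of [MS25] extends to larger fugacities.

**Proposition 1.2 (Disorder chaos).** *Let $\lambda\le n^{1-\eta}$. Obtain $G'$ from $G$ by resampling each pair of vertices independently with probability $s$, where $s\log n\to\infty$. Then w.h.p. $\overline W_2(\mu_G,\mu_{G'})^2=2-o(1)$.*

Our first theorem includes $\lambda=1$. It replaces Wasserstein distance by total variation and needs no stopping rule.

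**Theorem 1.3 (Sampling in total variation).** *Let $\lambda=o(\log n)$ and $t_*=(1+\lambda)n/\log n$. W.h.p., $d_{TV}(P^t(\emptyset,\cdot),\mu_G)$ is $o(1)$ if $t/t_*\to\infty$, and $1-o(1)$ if $t/t_*\to0$.*

Our main theorem allows every initial state and arbitrarily large fugacity.

**Theorem 1.4 (The mixing exponent).** *Let $\gamma(\lambda)=0$ for $\lambda\le1$ and $\gamma(\lambda)=\log\frac{(1+\lambda)^2}{4\lambda}$ for $\lambda>1$. Then w.h.p.*
$$\log t_{\rm mix}=(1+o(1))\,(1+\gamma(\lambda))\log n .$$
*In particular, the mixing time is $n^{1+o(1)}$ for $\lambda\le 1$, and it is polynomial if and only if $\lambda$ is bounded.*

To see where $\gamma$ comes from, start in an independent set of size about $2\log n$. The chain keeps each of its vertices with probability $\lambda/(1+\lambda)$, and cannot escape until half of them are absent at once. This has probability $n^{-\gamma+o(1)}$.

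The upper bound must exclude any worse trap. We route every state to the independent sets of size slightly below $\log n$, which form a high-dimensional expander. The container method of Kleitman and Winston [KW82] then bounds the congestion by $n^{o(1)}$ times that of a single subcube of dimension about $2\log n$.

From the empty set, polynomial time reaches much larger fugacities.

**Theorem 1.5 (Large fugacity).** *Let $1\le\lambda\le n^{1-\eta}$ and fix $\varepsilon\in(0,1)$. Then w.h.p.*
$$\log t_\emptyset(\varepsilon)=(1+o(1))\,(\log n+\log^2\lambda).$$
*In this range, $t_\emptyset(\varepsilon)$ is polynomial if and only if $\lambda=2^{O(\sqrt{\log n})}$.*

A typical sample has size about $\log n+\log\lambda$. Leaving it requires about $\log\lambda$ deletions, each costing a factor $\lambda$. This picture is analogous to Bouchaud's trap model [Bou92]. Wasserstein distance does not see these last $\log\lambda$ vertices.

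**Theorem 1.6 (Sampling in transport distance).** *Let $\lambda=n^{o(1)}$ and $t=\lfloor n/\log n\rfloor$. Then w.h.p. $\overline W_2(P^t(\emptyset,\cdot),\mu_G)=o(1)$.*

### 1.2 Discussion and open problems

Proposition 1.2 and Theorem 1.4 show that maximal disorder chaos is compatible with almost-linear mixing from every initial state.

Theorems 1.5 and 1.6 separate the two notions of sampling. When $\sqrt{\log n}\ll\log\lambda\ll\log n$, the chain from $\emptyset$ samples in Wasserstein distance in fewer than $n$ steps. Its total variation distance is still $1-o(1)$ after any polynomial number of steps. This separation concerns Glauber dynamics only; we prove no lower bound for general algorithms.

Two questions remain. What is the exact order of $t_{\rm mix}$ for $\lambda\le1$? Can some other polynomial-time algorithm sample in total variation when $\log\lambda\gg\sqrt{\log n}$?

### Organization

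Section 2 fixes notation and quotes the tools we use. Section 3 gives the static estimates, and Section 4 proves Proposition 1.2. Section 5 proves Theorem 1.4. Section 6 proves Theorems 1.3, 1.5 and 1.6.

## 2 Preliminaries

We take $n$ large and write $\mu=\mu_G$ and
$$L=\log n,\quad m=\log\lambda,\quad \theta=(1+\lambda)n,\quad k_0=\lfloor L-10\log L\rfloor,\quad k^*=\lfloor L+m-\log L\rfloor .$$
A random quantity is "$o(1)$ w.h.p." if it tends to 0 in probability.

Let $\mathcal I$ be the family of independent sets, and $\mathcal I_k$ those of size $k$. Put $Z_k=|\mathcal I_k|$, $Z=\sum_k\lambda^kZ_k$ and $M_k=\mathbb EZ_k=\binom nk2^{-\binom k2}$. Let $p_k=\mu(\mathcal I_k)$, let $\nu_k$ be uniform on $\mathcal I_k$, and let $\nu=\nu_{k_0}$. We write $\nu(f)$ for the mean of $f$ under $\nu$.

For $T\subseteq[n]$, let $F(T)$ be the set of vertices outside $T$ with no neighbor in $T$. If $|T|=k$, its expected size is $d_k=(n-k)2^{-k}$.

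In one step, each possible deletion has probability $1/\theta$ and each possible insertion has probability $\lambda/\theta$. The Dirichlet form is therefore
$$\mathcal E(f)=\langle f,(I-P)f\rangle_\mu=\frac1\theta\sum_{S\in\mathcal I}\mu(S)\sum_{v\in S}\big(f(S)-f(S-v)\big)^2 .$$
Since $P$ is an average of orthogonal projections on $L^2(\mu)$, its spectrum lies in $[0,1]$. Norms are taken in $L^2(\mu)$.

**Lemma 2.1.** *For all $f$ and $t\ge1$,*
$$\mathcal E(P^tf)\le\|f\|^2/t,\qquad \mathcal E(P^tf-f)\le\mathcal E(f),\qquad \|P^tf-f\|^2\le t\,\mathcal E(f).$$

*Proof.* Expand $f$ in eigenfunctions. For $x\in[0,1]$ we have $(1-x)x^{2t}\le1/t$ and $(1-x^t)^2\le\min\{1,t(1-x)\}$. ∎

**Lemma 2.2** ([LP17, Theorems 12.4 and 7.4]). *If $\mathrm{Var}_\mu f\le R\,\mathcal E(f)$ for all $f$, then $t_{\rm mix}\le\lceil R\ln(4/\min_S\mu(S))\rceil$. If $0<\mu(A)\le1/2$, then $t_{\rm mix}\ge\mu(A)/(4\mathcal E(1_A))$.*

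Let $\mathcal X$ be a downward closed family whose maximal sets all have size $k\ge2$. For $T\in\mathcal X$ with $|T|\le k-2$, the *link* of $T$ is the weighted graph on $\{v\notin T:T+v\in\mathcal X\}$ in which the weight of $uv$ is the number of maximal sets containing $T+u+v$. The *down-up walk* deletes a uniform element of a maximal set, then moves to a uniform maximal set containing the remainder.

**Lemma 2.3** ([Opp18, AL20]). *Suppose all links are connected, and the random walk on the link of each $(k-2)$-set has second eigenvalue at most $1/(4k)$. Then the down-up walk has spectral gap at least $1/(2k)$.*

*Proof.* By Oppenheim's theorem, when links are connected, an eigenvalue bound $\beta<1$ for links of $(j+1)$-sets gives the bound $\beta/(1-\beta)$ for links of $j$-sets. So all links have second eigenvalue at most $\beta'=1/(3k)$. Given such a bound, the theorem of Alev and Lau gives a gap of at least $(1-\beta')^{k-1}/k$. ∎

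## 3 Properties of the hardcore model on $G(n,1/2)$

The first two lemmas are variants of standard estimates; compare [BE76, CMZ23, MS25].

**Lemma 3.1.** *Fix a $k$-set $T$, and let $N_r(T)$ count the independent $r$-subsets of $F(T)$. Suppose $x:=r^22^{r/2}/d_k\le1/2$. Then the expected number of ordered intersecting pairs of such subsets is at most $2x(\mathbb EN_r(T))^2$. The same bound holds for $\mathrm{Var}\,N_r(T)$.*

*Proof.* Two uniform $r$-subsets of $[n]\setminus T$ share exactly $i$ vertices with probability at most $(r^2/(n-k))^i$. In that case, the probability that both are counted is $2^{ik+\binom i2}$ times the product of the individual probabilities. Intersecting pairs thus contribute at most $(\mathbb EN_r(T))^2\sum_{i\ge1}x^i$. Disjoint pairs have covariance zero. ∎

**Lemma 3.2.** *The following hold w.h.p.*

1. *$Z_k=0$ for $k\ge2L$, $Z_k\le L^2M_k$ for all $k$, and $Z_k=(1+o(1))M_k$ uniformly for $k\le(2-\eta)L$.*
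2. *Every $T\subseteq[n]$ with $|T|\le k_0$ has $|F(T)|=(1\pm L^{-3})d_{|T|}\ge L^{10}/3$. Every $T$ with $|T|\ge k_0$ has $|F(T)|\le3L^{10}$.*
3. *If $\lambda\le n^{1-\eta}$, then $p_k\le2^{-(k-k^*)^2/2+O(|k-k^*|+1)}$ for all $k$. A lower bound of the same form holds for $L/2\le k\le(2-\eta/2)L$.*

*Proof.* (1) For $k=\lceil2L\rceil$ we have $M_k\le2^{k/2}/k!\to0$. The second claim follows from Markov's inequality and a union bound over $k<2L$. The third follows from Chebyshev's inequality and Lemma 3.1 with $T=\emptyset$, where $x\le4L^2n^{-\eta/2}$.

(2) We have $L^{10}/2\le d_{k_0}\le2L^{10}$. By the Chernoff bound, a given $T$ with $|T|\le k_0$ fails with probability at most $2e^{-L^4/6}$. There are at most $2^{L^2}$ such sets. The claim for larger $T$ follows because $F(T)$ shrinks as $T$ grows.

(3) Put $w_k=\lambda^kM_k$. For $k<2L$,
$$\frac{w_{k+1}}{w_k}=\frac{\lambda d_k}{k+1}=\Theta\Big(\frac{L}{k+1}\,2^{k^*-k}\Big).$$
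Multiplying these ratios gives the claimed upper and lower bounds for $w_k/w_{k^*}$ in place of $p_k$. Now apply (1) with $\eta/2$. Since $k^*\le(2-\eta)L$, the factor $L^2$ for $k>(2-\eta/2)L$ is absorbed in $2^{O(|k-k^*|)}$. Summing over $k$ gives $Z=\Theta(w_{k^*})$, and the claim follows. ∎

In particular, when $\lambda\le n^{1-\eta}$, w.h.p.
$$\mu\big(\big||S|-k^*\big|>a\big)=O(2^{-a})\quad\text{uniformly in }a\ge0.\tag{1}$$

We also need that random subsets of independent sets are nearly uniform.

**Lemma 3.3.** *Suppose $d_k\to\infty$ and $0\le r\le1.6\log d_k$. Then w.h.p. a uniform $k$-subset of a sample from $\nu_{k+r}$ has law within $o(1)$ of $\nu_k$ in total variation.*

*Proof.* This law is proportional to $N_r(T)$ on $\mathcal I_k$. With $\bar N=\mathbb EN_r(T)$, its distance from $\nu_k$ is at most $\sum_{T\in\mathcal I_k}|N_r(T)-\bar N|/(Z_k\bar N)$. The count $N_r(T)$ does not depend on the edges inside $T$. So by Lemma 3.1 the numerator has expectation at most $\sqrt{2x}\,M_k\bar N$. Here $x\to0$, and $Z_k\ge M_k/2$ w.h.p. ∎

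## 4 Disorder chaos persists at large fugacity

*Proof of Proposition 1.2.* We follow [MS25]. By (1), w.h.p. both measures have mean size at least $L/2$. Under any coupling, $|X\cap X'|$ is at most the independence number $\alpha(G'[X])$.

Given $G$ and $X\sim\mu_G$, the graph $G'[X]$ has law $G(|X|,s/2)$. If $|X|<2L$, then for fixed $\zeta>0$,
$$\Pr\big[\alpha(G'[X])\ge\zeta L\big]\le4^L(1-s/2)^{\binom{\lceil\zeta L\rceil}2}=o(1).$$
By Lemma 3.2(1) and Markov's inequality, w.h.p. $\mathbb E_{X\sim\mu_G}\,\alpha(G'[X])=o(L)$. The claim follows from Definition 1.1. ∎

## 5 Glauber dynamics mixes in polynomial time exactly at bounded fugacity

In this section we prove Theorem 1.4. The proofs of Lemmas 5.1, 5.3 and 5.4 are deferred to Section 5.4.

### 5.1 Routing to an expanding level

We begin with a Poincaré inequality on the sets of size $k_0$.

**Lemma 5.1.** *W.h.p., for all $f:\mathcal I\to\mathbb R$, we have $\sum_{S\in\mathcal I_{k_0}}\mu(S)(f(S)-\nu(f))^2\le2\theta\,\mathcal E(f)$.*

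We extend it to other sizes by a multicommodity flow [Sin92]. For an integer $K\ge k_0$, define the *congestion*
$$\rho_K=\max_{\substack{T\in\mathcal I\\k_0\le|T|\le K}}\ \sum_{\substack{S\in\mathcal I,\ S\supseteq T\\|S|\le K}}\lambda^{|S|-|T|}\binom{|S|}{|T|}^{-1}\ \ge1 .$$

**Lemma 5.2 (Truncated Poincaré inequality).** *W.h.p., for all $K\ge k_0$ and all $f$,*
$$\sum_{|S|\le K}\mu(S)\big(f(S)-\nu(f)\big)^2\le12L\rho_K\,\theta\,\mathcal E(f).$$

*Proof.* From each $S\in\mathcal I$ with $|S|\le K$, draw a random path to $\mathcal I_{k_0}$. If $|S|\ge k_0$, delete uniform vertices one at a time. If $|S|<k_0$, repeatedly add a uniform vertex of $F(\cdot)$. Let
$$u(T)=\sum_{|S|\le K}\mu(S)\Pr[\text{the path from }S\text{ visits }T].$$

We claim that $u(T)\le2\rho_K\mu(T)$. If $|T|\ge k_0$, the path from $S\supseteq T$ visits $T$ with probability $\binom{|S|}{|T|}^{-1}$. If $|T|<k_0$, the only such $S$ whose path visits $T$ is $T$ itself. In both cases, the sets $S\supseteq T$ contribute at most $\rho_K\mu(T)$. Proper subsets of $T$ contribute only if $|T|\le k_0$. By Lemma 3.2(2), they then contribute at most
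$$\mu(T)\sum_{r\ge1}\binom{|T|}r\lambda^{-r}\,r!\,(3L^{-10})^r\le\mu(T)\sum_{r\ge1}\Big(\frac3{\lambda L^9}\Big)^r\le\mu(T).$$
This proves the claim.

Each path has at most $2L-1$ steps. If the path from $S$ ends at $Y$, Cauchy–Schwarz gives
$$(f(S)-\nu(f))^2\le2L\Big[(f(Y)-\nu(f))^2+\sum_{T\text{ visited}}\ \sum_{v\in T}(f(T)-f(T-v))^2\Big].$$
Average over the path and sum against $\mu(S)$. By the claim and Lemma 5.1, the result is at most $2L\cdot2\rho_K\cdot(2+1)\theta\mathcal E(f)$. ∎

### 5.2 Containers bound the congestion

Fix $\varepsilon>0$ and let $D=\lceil(2+\varepsilon)L\rceil$.

**Lemma 5.3.** *W.h.p., for every $T\in\mathcal I$ with $|T|\ge k_0$ there is a family of $2^{O(\log^2L)}$ supersets of $T$, each of size at most $D$, such that every independent $S\supseteq T$ lies in one of them.*

*Proof of the upper bound in Theorem 1.4.* Let $\Lambda=\max\{\lambda,1\}$ and $\gamma=\gamma(\lambda)$. Then $2^\gamma=(1+\Lambda)^2/(4\Lambda)\ge(1+\Lambda)/4$, so
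$$\log(1+\Lambda)\le2(1+\gamma).\tag{2}$$

Fix $T\in\mathcal I$ of size $j\ge k_0$, and put $b_k=\binom Dk\Lambda^k$. The sets in one container contribute to the sum defining the congestion at most
$$\sum_{k=j}^D\binom{D-j}{k-j}\Lambda^{k-j}\binom kj^{-1}=\sum_{k=j}^D\frac{b_k}{b_j}\le\sum_{k=k_0}^D\frac{b_k}{b_{k_0}}\le\frac{(1+\Lambda)^D}{\binom D{k_0}\Lambda^{k_0}}.$$
The equality uses $\binom Dk\binom kj=\binom Dj\binom{D-j}{k-j}$. The first inequality holds because $b_{k+1}/b_k$ decreases in $k$.

Take $K=\lceil2L\rceil$. Since $\binom D{k_0}\ge\binom{2k_0}{k_0}\ge4^{k_0}/(2k_0+1)$, we get
$$\log\rho_K\le\gamma k_0+(D-2k_0)\log(1+\Lambda)+O(\log^2L)\le\gamma L+(2\varepsilon+o(1))(1+\gamma)L.$$
All independent sets have size at most $K$, so Lemma 5.2 gives $\mathrm{Var}_\mu f\le12L\rho_K\theta\,\mathcal E(f)$. By (2), we have $\log\theta=L+O(1+\gamma)$ and $\ln(1/\min_S\mu(S))=O((1+\gamma)L^2)$. Lemma 2.2 now gives
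$$\log t_{\rm mix}\le(1+2\varepsilon+o(1))(1+\gamma)L,$$
and $\varepsilon$ was arbitrary. ∎

### 5.3 Large independent sets are traps

We use a bottleneck defined by the overlap with a fixed set, as Coja-Oghlan and Efthymiou [CE15] do for sparse graphs. Let $\ell=\lceil L\rceil$. For $S\in\mathcal I$ of size $\ell+h$ with $h\ge1$, define its *basin* and *rim* by
$$B(S)=\{S'\in\mathcal I:|S'\cap S|\ge\ell\},\qquad \partial(S)=\{S'\in\mathcal I:|S'\cap S|=\ell\}.$$
Call $S$ a *trap* if $|\partial(S)|\le L^2\binom{\ell+h}h$ and every member of $\partial(S)$ has size at most $\ell+4\sqrt{h\log L}$.

**Lemma 5.4.** *W.h.p., uniformly for $\ell<k\le(2-\eta)L$, a $1-o(1)$ fraction of the sets in $\mathcal I_k$ are traps.*

A union of basins $A=\bigcup_{S\in\mathcal G}B(S)$ can be left only by a deletion from one of the rims. Since independent sets have size less than $2L$,
$$\theta\,\mathcal E(1_A)\le2L\sum_{S\in\mathcal G}\mu(\partial(S)).\tag{3}$$

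*Proof of the lower bound in Theorem 1.4.* Fix a small $\varepsilon>0$ and let $K=\lfloor(2-\varepsilon)L\rfloor$. W.h.p. there are at least $M_K/2$ traps of size $K$. By Lemma 3.1 with $T=\emptyset$, w.h.p. only $o(M_K^2)$ ordered pairs in $\mathcal I_K$ intersect. So there are two disjoint traps.

Their basins are disjoint, because no independent set has size $2\ell$ or more. One of the two traps, say $S$, therefore has $\mu(B(S))\le1/2$. By Lemma 2.2 and (3),
$$t_{\rm mix}\ge\frac n{8L}\cdot\frac{\mu(B(S))}{\mu(\partial(S))}\ge\frac n{8L}.$$

Passing to subsequences, assume that $\lambda$ has a limit in $(0,\infty]$. If the limit is at most 1, then $\gamma\to0$ and we are done. Otherwise, for all small $\varepsilon$ we have $K\lambda/(1+\lambda)\ge\ell+\Omega(L)$. Counting only subsets of $S$ in the basin, and using the trap property for the rim,
$$Z\mu(B(S))\ge\sum_{j\ge\ell}\binom Kj\lambda^j\ge\tfrac12(1+\lambda)^K,\qquad Z\mu(\partial(S))\le L^2\,4^L\lambda^{L+o(L)}.$$
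By (2), the logarithm of the ratio is at least $\gamma L-(2\varepsilon+o(1))(1+\gamma)L$. Let $\varepsilon\to0$. ∎

### 5.4 Auxiliary lemmas

*Proof of Lemma 5.1.* Assume Lemma 3.2(2), and consider the family of independent sets of size at most $k_0$. All its maximal sets have size $k_0$. Every link is connected, because two vertices $u,w$ in the link of $T$ have the nonempty common neighborhood $F(T+u+w)$.

Let $|T|=k_0-2$, $N=|F(T)|$ and $\delta=L^{-3}$. The link of $T$ is the unweighted complement of $G[F(T)]$. Its degrees are $(1+O(\delta))N/2$, and any two vertices have at least $(1-O(\delta))N/4$ common neighbors. Its random walk $W$ therefore satisfies $W^2(u,w)\ge(1-O(\delta))/N$ for all $u,w$. So $W^2$ contracts total variation distance by a factor $O(\delta)$. The second eigenvalue of $W$ is thus $O(\sqrt\delta)\le1/(4k_0)$, and Lemma 2.3 applies.

Let $S\sim\nu$ and let $v$ be uniform in $S$. The Dirichlet form of the down-up walk is $\mathbb E\,\mathrm{Var}(f(S)\mid S-v)$, which is at most $\mathbb E(f(S)-f(S-v))^2$. Hence
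$$\mathrm{Var}_\nu f\le2k_0\,\mathbb E(f(S)-f(S-v))^2=2\,\mathbb E_{S\sim\nu}\sum_{v\in S}(f(S)-f(S-v))^2 .$$
Multiply both sides by $p_{k_0}$. ∎

*Proof of Lemma 5.3.* Choose $\delta\in(0,1/2)$ with $(1-H(\delta))(2+\varepsilon)>2$, where $H$ is the binary entropy. The probability that some $D$-set has edge density below $\delta$ is at most $n^D2^{-(1-H(\delta))\binom D2}=o(1)$. By averaging, w.h.p. every $U$ with $|U|\ge D$ has density at least $\delta$. Then $G[U]$ has a vertex of degree at least $\delta|U|/2$.

Given an independent $S\supseteq T$, run the Kleitman–Winston procedure from $U=T\cup F(T)$, which has at most $L^{11}$ vertices. While $|U|\ge D$, let $v$ be the first vertex of maximum degree in $G[U]$.

- If $v\notin S$, remove $v$ from $U$.
- If $v\in S$, record $v$ and remove its neighbors from $U$.

Throughout, $S\subseteq U$, and the procedure ends with $|U|<D$. Each recording step multiplies $|U|$ by at most $1-\delta/2$, so $O(\log L)$ vertices are recorded. Given $T$, the set of recorded vertices determines the whole run. So there are at most $(L^{11}+1)^{O(\log L)}$ possible final sets $U$. ∎

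*Proof of Lemma 5.4.* Fix a set $S$ of size $k=\ell+h$, and condition on its being independent. The expected number of members of $\partial(S)$ of size $\ell+b$ is at most
$$\binom kh\binom nb2^{-b\ell-\binom b2}\le\binom kh\frac{2^{-\binom b2}}{b!}.$$
The sum over $b$ is at most $e\binom kh$, so the first trap condition fails with probability at most $e/L^2$. If $b>4\sqrt{h\log L}$, then $\binom b2\ge4h\log L$. So the second condition fails with probability at most $e(2L)^hL^{-4h}\le2e/L^3$.

Let $Z_k'$ count the sets in $\mathcal I_k$ that are not traps. We have shown that $\mathbb E\sum_kZ'_k/M_k=O(1/L)$, where the sum is over $\ell<k\le(2-\eta)L$. Markov's inequality and Lemma 3.2(1) finish the proof. ∎

## 6 Glauber dynamics samples faster from the empty set

In this section $(S_t)$ is the chain started at $\emptyset$, and $\tau_k$ is the first time it has size $k$.

### 6.1 The greedy phase ends at a nearly uniform set

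As in [MS25], the chain initially only inserts vertices. We need the joint law of the hitting time and the set that is hit. We also need sizes at which $|F(T)|$ concentrates only for typical $T$.

Let $\sigma_k$ be a sum of independent geometric variables on $\{1,2,\dots\}$ with success probabilities $q_i=\lambda d_i/\theta$, for $0\le i<k$. Since $d_i\ge2^{k-i}d_k$, we have $\mathbb E\sigma_k\le\theta/(\lambda d_k)$. Let $Y\sim\nu_k$ be independent of $\sigma_k$. Let $\Delta_k$ be the total variation distance, given $G$, between $(\tau_k,S_{\tau_k})$ and $(\sigma_k,Y)$. Set $\Delta_k=1$ if $Z_k=0$.

**Lemma 6.1.** *If $d_k\ge1$, then $\mathbb E\Delta_k=O\big(d_k^{-1/2}+k/(\lambda d_k)\big)$.*

*Proof.* Let $v=(v_1,\dots,v_k)$ be an ordered independent set, and put $F_i=F(\{v_1,\dots,v_i\})$. The chain leaves $\{v_1,\dots,v_i\}$ in one step with probability $q_i'=(\lambda|F_i|+i)/\theta$. For waiting times $t_0,\dots,t_{k-1}\ge1$, define the measure
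$$R(v,t_0,\dots,t_{k-1})=\prod_{i<k}\frac\lambda\theta\big(1-\max\{q_i,q_i'\}\big)^{t_i-1}.$$

Replacing the maximum by $q_i'$ gives the probability that the first $k$ moves insert $v_1,\dots,v_k$ after these waiting times. Replacing it by $q_i$ gives $z:=Z_k/M_k$ times the law of a uniform ordered independent set with independent geometric waiting times. Here we used $\prod_{i<k}d_i=k!M_k$.

So $R$ has total mass $|R|\le\min\{1,z\}$, and $R/\max\{1,z\}$ lies below both laws. It follows that $\Delta_k\le(1-|R|)+(z-|R|)$. Since $\mathbb Ez=1$, we get $\mathbb E\Delta_k\le2(1-\mathbb E|R|)$.

Let $\mathbb E'$ denote expectation given that one fixed $v$ is independent. Summing over $v$ and the waiting times gives
$$\mathbb E|R|=\mathbb E'\prod_{i<k}\frac{q_i}{\max\{q_i,q_i'\}}\ge1-\sum_{i<k}\frac{\mathbb E'\big(|F_i|-d_i+i/\lambda\big)_+}{d_i}.$$
Under this conditioning, $|F_i|$ has law $(k-i)+\mathrm{Bin}(n-k,2^{-i})$. The $i$th term is thus at most $(k-i+\sqrt{d_i}+k/\lambda)/d_i$. Sum over $i$ using $d_i\ge2^{k-i}d_k$. ∎

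Couple $(\tau_k,S_{\tau_k})$ optimally with $(\sigma_k,Y)$. The strong Markov property and the monotonicity in time of the distance to stationarity give
$$d_{TV}(P^{2t}(\emptyset,\cdot),\mu)\le\Delta_k+\frac\theta{\lambda d_kt}+d_{TV}(\nu_kP^t,\mu).\tag{4}$$
If every set in $A$ has size at least $k$, the same coupling gives
$$P^t(\emptyset,A)\le\Delta_k+\max_{s\le t}\nu_kP^s(A).\tag{5}$$

### 6.2 Sampling in total variation at small fugacity

*Proof of Theorem 1.3.* Fix an integer $a\ge1$ and let $k=k^*-a$. Then $\lambda d_k=\Theta(2^aL)$. Since $\lambda=o(L)$, we have $d_j\to\infty$ for all $j\le k^*+a$. Lemma 6.1 gives $\mathbb E\Delta_k\le O(2^{-a})+o(1)$.

Suppose $tL/\theta\to\infty$, and let $k\le j<k^*+a$. Let $X\sim\nu_{j+1}$, let $v$ be uniform in $X$, and let $f=P^t1_A$ for any $A\subseteq\mathcal I$. By Lemmas 2.1 and 3.2(3), w.h.p.
$$\big|\mathbb E[f(X)-f(X-v)]\big|^2\le\frac{\theta\,\mathcal E(f)}{(j+1)p_{j+1}}=O_a\Big(\frac\theta{Lt}\Big)=o(1),$$
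uniformly in $A$. By Lemma 3.3, the law of $X-v$ is within $o(1)$ of $\nu_j$. Hence $d_{TV}(\nu_{j+1}P^t,\nu_jP^t)=o(1)$.

Since $\mu=\sum_jp_j\nu_jP^t$, the bound (1) now gives $d_{TV}(\nu_kP^t,\mu)\le O(2^{-a})+o(1)$. By (4), the expected distance at time $2t$ is $O(2^{-a})+o(1)$. Let $a\to\infty$.

Suppose instead that $tL/\theta\to0$. Then
$$\Pr[\tau_k\le t]\le\Delta_k+tq_{k-1}=\Delta_k+o(1),$$
whereas $\mu(|S|\ge k)=1-O(2^{-a})$ w.h.p. Again let $a\to\infty$. ∎

### 6.3 Sampling in total variation at large fugacity

Both bounds in Theorem 1.5 use Lemma 5.2. For $\lambda\ge1$, Lemma 3.2(2) gives
$$\rho_K\le(\lambda L^{11})^{K-k_0}.\tag{6}$$
Indeed, each $S$ in the sum defining $\rho_K$ adds to $T$ at most $K-k_0$ vertices of $F(T)$. Also, $\Delta_{k_0}=o(1)$ w.h.p. by Lemma 6.1.

*Proof of the upper bound in Theorem 1.5.* Let $K=\lfloor L+m\rfloor$, so that $\mu(|S|>K)=o(1)$ by (1). For $A\subseteq\mathcal I$, put $f=P^t1_A$. Cauchy–Schwarz and Lemmas 5.2 and 2.1 give
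$$|\mu(A)-\nu P^t(A)|=\Big|\sum_S\mu(S)(f(S)-\nu(f))\Big|\le\mu(|S|>K)+\sqrt{12L\rho_K\theta/t}.$$
By (6), and (4) with $k=k_0$, we conclude that
$$\log t_\emptyset(\varepsilon)\le L+(m+O(\log L))^2=(1+o(1))(L+m^2).\qquad∎$$

A bottleneck alone shows only that some initial state is slow. To handle the start at $\emptyset$, we truncate Lemma 5.2 just below the typical size.

*Proof of the lower bound in Theorem 1.5.* To exceed size $k_0$, the chain must insert a vertex into a set of size $k_0$. This has probability at most $3L^{10}/n$ in each step. Since $\mu(|S|\le k_0)=o(1)$, we have $t_\emptyset(\varepsilon)\ge n/L^{11}$. This suffices when $m\le L^{1/4}$, so assume $m>L^{1/4}$.

Let $\mathcal G$ be the family of traps whose size is within $\log L$ of $k^*$, and let $A$ be the union of their basins. By (1) and Lemma 5.4, $\mu(A)\ge\mu(\mathcal G)=1-o(1)$. Each $S\in\mathcal G$ has size $\ell+h$ with $h=m+O(\log L)$. Hence
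$$\frac{\mu(\partial(S))}{\mu(S)}\le L^2(2L)^h\lambda^{-h+4\sqrt{h\log L}}=2^{-(1-o(1))m^2}.$$
By (3), $\theta\,\mathcal E(1_A)\le2^{-(1-o(1))m^2}$.

Fix $\zeta\in(0,1)$. Let $t=\lfloor n2^{(1-\zeta)m^2}\rfloor$ and $k=\lfloor k^*-\zeta m\rfloor\ge k_0$. By Lemma 3.2(3) and (6),
$$p_k=2^{-(\zeta^2/2+o(1))m^2},\qquad\rho_k\le2^{(1-\zeta+o(1))m^2}.$$

For $s\le t$, put $g=P^s1_A-1_A$. All sets in $A$ have size at least $\ell>k_0$, so $\nu(g)=\nu P^s(A)$. Lemmas 5.2 and 2.1 give
$$\begin{aligned}p_k\,\nu(g)^2&\le2\sum_{S\in\mathcal I_k}\mu(S)(g(S)-\nu(g))^2+2\|g\|^2\\&\le(24L\rho_k\theta+2s)\,\mathcal E(1_A)\ \le\ 2^{-(\zeta-o(1))m^2}.\end{aligned}$$
Since $\zeta>\zeta^2/2$, we get $\nu P^s(A)=o(1)$ uniformly in $s\le t$. By (5), $P^t(\emptyset,A)=o(1)$. The distance at time $t$ is therefore $1-o(1)$, so $t_\emptyset(\varepsilon)>t$. Let $\zeta\to0$. ∎

### 6.4 Sampling in transport distance

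*Proof of Theorem 1.6.* Let $k=\lfloor L-2|m|-10\log L\rfloor=(1-o(1))L$. Then $\log d_k=2|m|+10\log L+O(1)$. So $\Delta_k=o(1)$ w.h.p., and $\mathbb E\sigma_k=o(t)$.

For each fixed integer $i$, Lemma 3.3 applies with $r=k^*+i-k$. Together with (1), it shows that a uniform $k$-subset of $X\sim\mu$ has law within $o(1)$ of $\nu_k$. We can therefore couple the chain with $X$ so that, with probability $1-o(1)$, both $\tau_k\le t$ and $S_{\tau_k}\subseteq X$. In the $t$ steps after $\tau_k$, the expected number of updates at vertices of $S_{\tau_k}$ is $kt/n\le1$. Hence
$$\mathbb E|S_t\cap X|\ge(1-o(1))L .$$

It remains to bound the two normalizing factors. By (1), $\mathbb E|X|=(1+o(1))L$. Since $\nu_k\le\mu/p_k$, we have $\nu_kP^s\le\mu/p_k$ for all $s$. For fixed $\zeta>0$, (5) and Lemma 3.2(3) give
$$\Pr\big[|S_t|>(1+\zeta)L\big]\le\Delta_k+\frac{\mu(|S|>(1+\zeta)L)}{p_k}\le\Delta_k+2^{-\zeta^2L^2/2+o(L^2)}=o(1).$$
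As $|S_t|<2L$, it follows that $\mathbb E|S_t|\le(1+o(1))L$. Definition 1.1 now gives $\overline W_2(P^t(\emptyset,\cdot),\mu)=o(1)$. ∎
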